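# Stair-Step Distributions Are the Hardest for Parallel PExact Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of queries Probably Exactly Correct (PExact) learning requires when the learner knows the distribution of counterexamples and asks $m$ equivalence queries per round. Classes are finite and computation is unrestricted. For every class and every $m$, the worst case over distributions is, up to an absolute constant factor, one plus a combinatorial depth of the class. The lower bound holds under a stair-step distribution of Bshouty, Jackson and Tamon, for arbitrary hypotheses. The upper bound holds under every distribution, for a randomized proper learner.

We then show that every class of Littlestone dimension $L$ has a distribution that forces $\Omega(\sqrt{L/\log(m+1)})$ rounds. For all $L$ and $m$, we construct a class on which $O(1+\sqrt{L/\log(m+1)})$ rounds suffice under every known distribution. Exact learning always requires $\Omega(L/\log(m+1))$ rounds. Thus precisely the square root of the parallel lower bound for Exact learning survives when the adversary is replaced by a worst-case known distribution.

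## 1 Introduction

Suppose that a design is being checked against a specification by $m$ testing machines. In each round every machine receives a candidate design and runs random inputs until it finds one on which the candidate fails. The designer wrote the input generator and so knows its distribution. How many rounds are needed to reach a correct design, and which generators are the least helpful?

This is parallel, distribution-specific learning in the PExact model. Bshouty [6] proposed the model after proving strong lower bounds for parallel learning in Angluin's Exact model [1], where an adversary chooses the counterexamples.

Bshouty, Jackson and Tamon [8] compared the two models by means of *stair-step distributions*. The weights of such a distribution fall so quickly that the oracle almost always returns the first counterexample in a fixed ordering. They proved that deterministic distribution-free PExact learning is the same as deterministic Exact learning, and Gavinsky and Owshanko [11] removed the restriction to deterministic learners. Positive results for parallel learning were obtained by allowing negligible error [8, 7].

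These equivalences choose the distribution after the learner has been fixed, so they do not apply to a learner designed for its distribution. Such a learner can gain a great deal: under a suitable stair-step distribution it can properly learn monotone DNF [8, Theorem 6]. Angluin and Dohrn [2] showed that $O(\log|C|)$ proper queries suffice in expectation for every finite class $C$ and every known distribution; see also Bhatia [4]. Chase, Freitag and Reyzin [9] improved this to $O(L)$, where $L$ is the Littlestone dimension. Braverman, Livni, Mansour, Moran and Nissim [5] extended the $O(L)$ bound to all "symmetric" teachers and proved a matching lower bound for that larger family. Their lower bound does not assert that any *distribution* is this hard.

In this paper we first show that stair-step distributions capture the worst case. For every $m$, if a class can be learned in $r$ rounds under each stair-step distribution, then it can be properly learned in $O(r)$ rounds under each distribution. This gives a tight bound for every finite class, in terms of a parameter $T_m$. The difficulty is that an ordered counterexample also certifies the hypothesis on all earlier points. A random counterexample certifies nothing else, and need not reveal even the magnitude of the error.

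Next, we prove that every class requires $\Omega(\sqrt{L/\log(m+1)})$ rounds under some known distribution. Since $L+1$ adversarial queries always suffice [14], the equivalence in [8, Theorem 3] extends, for query complexity, to learners tailored to their distributions. The loss is quadratic. Finally, we construct classes showing that this loss cannot be reduced for any $m$. In particular, the $O(L)$ bound of [9, 5] can be quadratically larger than the truth under every distribution. Figure 1 collects these bounds.

| Counterexamples | Rounds with $m$ processors |
|---|---|
| Adversarial, or from an unknown distribution | $\Omega(L/\log(m+1))$ for every class |
| From the hardest known distribution | $\Theta(1+T_m)$ for every class, proper or not |
| | $\Omega(\sqrt{L/\log(m+1)})$ for every class |
| | $O(1+\sqrt{L/\log(m+1)})$ for some class |

Figure 1: Bounds for finite classes. The first line is the classical bound (compare [6]). The others follow from Theorems 1, 6 and 8.

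The parameter $T_1$ is the offline, or transductive, mistake bound of Ben-David, Kushilevitz and Mansour [3]. Chase, Hanneke, Moran and Shafer [10] proved that $T_1=\Omega(\sqrt L)$ for every class and that $T_1=O(\sqrt L)$ for some classes. Sections 4 and 5 adapt their ideas, and for $m=1$ the bounds on $T_m$ in those sections are theirs. Applying their theorem directly would give a parallel lower bound of only $\Omega(\sqrt L/\log(m+1))$. The new results are the characterization over all distributions and the tight dependence on $m$.

## 2 Preliminaries

Throughout, $X$ is a finite set and $C$ is a nonempty class of Boolean functions, or *concepts*, on $X$. We write $f\Delta h$ for the set on which $f$ and $h$ differ. For a distribution $D$ on $X$, put $\rho(f,h)=D(f\Delta h)$. We also put $\ell=\log_2(m+1)$. All implicit constants are absolute.

On hypothesis $h$, the oracle $EQ_{D,f}$ answers "yes" if $\rho(f,h)=0$. Otherwise it returns a point drawn from $D(\cdot\mid f\Delta h)$. A learner with $m$ *processors* submits at most $m$ hypotheses in each round, and these are answered independently. It is *proper* if all its hypotheses belong to $C$.

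**Definition 1** *(Round complexity)* $R_m(C,D)$ is the least $r$ for which some randomized learner with $m$ processors, which may depend on $D$, receives "yes" within $r$ rounds with probability at least $2/3$ for every $f\in C$. The same quantity for proper learners is $R^{\rm prop}_m(C,D)$.

A learner that outputs its answer without querying it can query it in one more round, so insisting on "yes" is harmless.

The *stair-step distribution* with ratio $\eta<1$ for an ordering $x_1,x_2,\dots$ of $X$ has $D(x_i)$ proportional to $\eta^i$. As in [8, Lemma 2], summing a geometric series shows that each query returns the first counterexample in the ordering, except with probability at most $\eta$.

A *mistake tree* is a complete binary tree with a point at each internal node, such that every root-to-leaf path, read as a labeling of its points, is consistent with a concept. The *Littlestone dimension* $L(C)$ is the greatest depth of a mistake tree.

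A *labeled sequence* is a sequence of distinct points with labels. Two labeled sequences *conflict* if they give some point opposite labels.

**Definition 2** *(Ordered depth)* An *$m$-tree* is a complete $(m+1)$-ary tree whose nodes are labeled sequences, each consistent with a concept, such that children extend their parent and any two siblings conflict. It is *ordered* if the points of every node form an initial segment of one common ordering of $X$. $T_m(C)$ is the greatest depth of an ordered $m$-tree.

In an ordered tree we identify a node with its string of labels. Two nodes then conflict exactly when neither is a prefix of the other.

**Example 1** Let $C$ consist of the subsets of size at most $d$ of a set of $d(m+1)$ points. Choosing one point from each of $d$ consecutive blocks gives an ordered $m$-tree of depth $d$. No ordered tree is deeper, because one of any two siblings adds a label 1. So $T_m=d$. In contrast, the class of all subsets of $d$ points has $T_m\le d/\ell$, since different leaves need different concepts. Both classes have Littlestone dimension $d$.

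## 3 Containment Results

In this section we show that learnability under each stair-step distribution implies proper learnability under each distribution, in the same number of rounds up to a constant factor.

**Theorem 1** *For every finite class $C$ and every $m\ge1$:*

*(a) some stair-step distribution $D$ satisfies $R_m(C,D)\ge (T_m(C)+1)/4$;*

*(b) every distribution $D$ satisfies $R^{\rm prop}_m(C,D)=O(T_m(C)+1)$.*

Part (a) is a standard random-path argument.

**Lemma 2** *Take an $m$-tree of depth $r\ge1$. For each leaf $v$, choose a concept $f_v$ consistent with $v$ and an ordering that begins with the points of $v$. Let $D_v$ be the stair-step distribution for this ordering with ratio $1/(2mr)$. No learner with $m$ processors succeeds within $r/4$ rounds with probability at least $2/3$ on every pair $(f_v,D_v)$.*

**Proof** Choose $v$ uniformly, and suppose first that the oracle always returns the first counterexample. We reveal nodes on the path to $v$, starting with the root. After each round we reveal the first node below the current one with which none of the $m$ hypotheses is consistent. If there is no such node, we reveal $v$. The revealed node determines all the answers, and given what has been revealed, $v$ is uniform below it.

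A hypothesis is consistent with at most one node of each depth. The expected descent in a round is therefore at most
$$1+\sum_{j\ge1}\frac m{(m+1)^j}=2.$$
A "yes" is possible only if the leaf is reached. By Markov's inequality, this happens within $r/4$ rounds with probability at most $1/2$. The true oracle departs from the ordered one during these rounds with probability at most $(mr/4)/(2mr)=1/8$. The success probability is thus at most $5/8$. $\square$

For an ordered tree all the $D_v$ can be taken equal. This proves Theorem 1(a), the case $T_m=0$ being trivial.

Grouping the levels of a mistake tree in blocks of $\lceil\ell\rceil$ gives an $m$-tree of depth $\lfloor L/\lceil\ell\rceil\rfloor$, which need not be ordered. So Lemma 2 also gives the first line of Figure 1 for distribution-free learners, and hence for Exact learners.

We turn to part (b). Fix $D$ and a prior $\mu$ of full support on $C$. Until the final proof of this section, the target $f$ is drawn from $\mu$. Fix an integer $b\ge12$ and put
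$$k=2^b,\qquad \lambda=\ln k,\qquad t=10b.$$
The learner in Figure 2 is a parallel form of posterior sampling [15]. A sequential rule of this kind was studied for random counterexamples in [4].

> **Input:** Distribution $D$, prior $\mu$, oracle $EQ_{D,f}$, and $kt$ processors.
>
> **Output:** A concept $h\in C$ with $\rho(f,h)=0$.
>
> 1. Draw $h_1,\dots,h_k$ independently from the conditional law of $f$ given all earlier queries and answers.
> 2. In one round, query each $h_j$ exactly $t$ times.
> 3. If some $h_j$ receives "yes", output it. Otherwise return to step 1.

Figure 2: Parallel posterior sampling.

The analysis has three steps. We bound the information in a random labeled sequence in terms of $T_m$. We then show that a guide who knows $f$ can convey such a sequence cheaply, with the help of counterexamples. Last, we show that Figure 2 keeps pace with any guide.

Let $z_1,z_2,\dots$ be independent draws from $D$, independent of $f$. Let $V_i$ be the set of concepts agreeing with $f$ on $z_1,\dots,z_i$. Define the *surprise* $s_i$ and its truncated total $G$ by
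$$s_i=\ln\frac{\mu(V_{i-1})}{\mu(V_i)},\qquad G=\mathbf E\sum_{i\ge1}\min(s_i,\lambda).$$
Without the truncation, this is the information gain studied by Haussler, Kearns and Schapire [12].

**Lemma 3** $G\le (T_m(C)+1)(\ln m+\lambda+1)$.

**Proof** Condition on the points $z_i$. Repeated points have surprise zero, so it suffices to prove the bound when the points run through a fixed ordering of $X$.

Consider the binary tree of all label strings, along this ordering, that are consistent with a concept. The target follows a random path in this tree. Let the *height* of a node be the greatest depth of an $m$-tree for this ordering rooted at that node. Heights lie between $0$ and $T_m$ and never increase along a path.

For a node $v$, let $U_v$ be the subtree formed by $v$ and its descendants of the same height. It has at most $m$ leaves, since $m+1$ leaves could serve as the children of $v$ in a deeper $m$-tree. The path of the target passes through at most $T_m+1$ such subtrees. We bound the expected contribution of the steps taken from nodes of $U_v$, given that $v$ is reached.

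At a node with two children in $U_v$, the expected surprise is the entropy of the next label. Consider a walk that uses the same probabilities at these nodes but never leaves $U_v$. It reaches each of them with at least the original probability. Its expected sum of entropies is the entropy of its final leaf, which is at most $\ln m$.

At any other node, let $q$ be the probability of leaving $U_v$ in the next step. The expected truncated surprise is at most
$$q\lambda+(1-q)\ln\frac1{1-q}\le q(\lambda+1).$$
The path leaves $U_v$ at most once, so these nodes contribute at most $\lambda+1$ in total. $\square$

A *guided process* has a countable set of states, a fixed initial state, and a hypothesis $c_\sigma$ for each state $\sigma$. It stops at $\sigma$ if $\rho(f,c_\sigma)=0$. Otherwise it takes a *step*, in two parts:

1. A *batch* $y$ of $b$ independent points is drawn from $D(\cdot\mid f\Delta c_\sigma)$.
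2. The next state is drawn from a law $P(\cdot\mid f,\sigma,y)$.

The process also specifies a reference law $Q(\cdot\mid\sigma,y)$ that does not depend on $f$. The *cost* of a step is the relative entropy $\mathrm{KL}(P\|Q)$, with natural logarithms. It measures how much the guide has to tell about $f$. Let $N$ be the expected number of steps and $I$ the expected total cost.

**Lemma 4** *There is a guided process with $N\le 2+5G/\lambda$ and $I=O(\lambda+G)$.*

**Proof** The guide reads $z_1,z_2,\dots$ in stages. Each stage has a hypothesis $g$, which for the first stage is an arbitrary fixed concept. Put $A=f\Delta g$ and $\alpha=D(A)$. If $\alpha=0$, the process stops.

Otherwise call $z_i$ a *hit* if $z_i\in A$, and group the hits of the stage into consecutive batches of $b$. The stage ends at the last point of the first batch whose last point has surprise at most $\lambda$. At most $|X|$ points have positive surprise, so the stage ends almost surely. If it ends at position $i$, the guide draws $k$ independent concepts from $\mu(\cdot\mid V_i)$ and takes one nearest to $f$ as the next hypothesis $g'$.

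A state records the labeled points and hypotheses of all completed stages, the current hypothesis, and the batches so far in the current stage. Given $f$ and the state, the next batch consists of independent draws from $D(\cdot\mid A)$. We therefore obtain a guided process by letting $P$ be the conditional law of the next state.

*The number of steps.* Consider a draw of $g'$, and write $\mu'=\mu(\cdot\mid V_i)$. Let $Y$ be the $\mu'$-mass of the concepts still consistent at the end of the following stage, with $Y=0$ if the process stops.

The concepts strictly nearer to $f$ than $g'$ have expected $\mu'$-mass at most $1/(k+1)$. Let $h$ be any other concept, and suppose that the process does not stop. Then $\rho(f,h)\ge\rho(f,g')>0$, so a point drawn from $(f\Delta h)\cup(f\Delta g')$ lies in $f\Delta h$ with probability at least $1/2$. Hence $h$ survives the first $b$ hits with probability at most $2^{-b}$.

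It follows that $\mathbf EY\le2/k$, so $Y<k^{-1/2}$ with probability at least $1/2$. In that event either the process stops or the following stage has total truncated surprise at least $\lambda/2$. Every stage ends with a draw, so the expected number of stages is at most $2(1+2G/\lambda)$. Every batch that does not end its stage contains a surprise greater than $\lambda$. Thus $N\le2+5G/\lambda$.

*The reference law.* The length of a stage depends on the unknown $\alpha$, and the guide cannot afford to name it outright. The reference law estimates it from the last hit.

Let $x_1,\dots,x_\kappa$ be the hits of the current stage, including the new batch. A *completion* is a word $w$ over $X$ of some length $n\ge\kappa$ with $\kappa$ marked positions. The marked positions include the last one, and they hold $x_1,\dots,x_\kappa$ in order. Label the marked letters by $1-g$ and the others by $g$. Put
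$$\nu(w)=\binom{n-1}{\kappa-1}^{-1}\prod_{z\text{ unmarked}}D(z).$$
For each $n$, this is a probability distribution on the completions of length $n$.

Condition $\mu$ on the labels of the completed stages and of the first $n-1$ letters of $w$. Let $B(w)$ be the set of points at which a concept drawn from this law disagrees with $g$ with probability at least $1/k$. If no concept is consistent with these labels, let $B(w)$ be empty. Note that $B(w)$ does not depend on $x_\kappa$. Give $w$ the weight
$$\frac{\nu(w)\,\mathbf 1[x_\kappa\in B(w)]}{\sqrt n\,\bigl(1+nD(B(w))\bigr)},$$
and let $W$ be the sum of the weights of all completions. It is finite because $D(x_\kappa)>0$.

With probability $1/2$, the law $Q$ continues the stage. Otherwise it ends the stage, chooses $w$ in proportion to its weight, and draws $g'$ from $\mu$ conditioned on all the labels. If $W=0$, it always continues.

When $x_1,\dots,x_{\kappa-1}$ are fixed and $x_\kappa$ is drawn from $D(\cdot\mid A)$, the probability that $x_\kappa\in B(w)$ is at most $\min(1,D(B(w))/\alpha)$. Comparison with an integral gives
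$$\mathbf E\,W\le\sum_{n\ge1}\frac1{\sqrt n}\min\Bigl(1,\frac1{\alpha n}\Bigr)\le\frac4{\sqrt\alpha}.\tag{1}$$

*The cost.* The negative part of $\ln(P/Q)$ has expectation at most 1 in each step, and $N$ is finite. So $I$ is the expected sum of $\ln(P/Q)$ over all steps, which we bound one stage at a time.

Condition on $f$ and on the state at the start of a stage. Suppose that the stage has $J$ batches, so $\kappa=bJ$, and that it produces the word $w$ of length $n$ and the hypothesis $g'$. The probability of $w$ is the product of $D(z)$ over all its letters. The batches account for a factor $\prod_j (D(x_j)/\alpha)$. By the chain rule, the product of the $P$-probabilities in this stage is
$$\alpha^\kappa\prod_{z\text{ unmarked}}D(z)\cdot\Pr[g'\mid w].$$

The last factor is at most $k$ times the probability with which $Q$ draws $g'$. The rule for ending a stage says exactly that $x_\kappa\in B(w)$. Since $\alpha^{\kappa-1}\binom{n-1}{\kappa-1}\le e^{\alpha n}$, we obtain
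$$\prod\frac PQ\ \le\ 2^Jk\,e^{\alpha n}\sqrt{\alpha n}\,\bigl(1+nD(B(w))\bigr)\,\sqrt\alpha\,W.\tag{2}$$

Let $\gamma_i$ be the mean of $\rho(f,h)$ for $h$ drawn from $\mu(\cdot\mid V_{i-1})$. It is the conditional expectation of $1-e^{-s_i}$ given $f$ and the past, and so is at most that of $\min(s_i,\lambda)$. Let $\gamma$ be its value at the last position of the stage. Outside $A$ we have $g=f$, so $D(B(w))\le\alpha+k\gamma$. Hence
$$1+nD(B(w))\le k(1+\alpha n)(1+\gamma/\alpha).$$
The logarithm of (2) is therefore at most
$$J+2\lambda+3\alpha n+\gamma/\alpha+\sqrt\alpha\,W.$$

We take expectations. Wald's identity gives $\mathbf E[\alpha n]=b\,\mathbf EJ$. The final $W$ is at most the sum of the values of $W$ after each batch of the stage, so (1) gives $\mathbf E[\sqrt\alpha W]\le4\,\mathbf EJ$. Whether position $i$ belongs to the stage is decided before $z_i$ is drawn. Thus, with sums over the positions of the stage,
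$$\mathbf E\frac\gamma\alpha\le\mathbf E\sum_i\frac{\gamma_i\mathbf 1[z_i\in A]}\alpha=\mathbf E\sum_i\gamma_i\le\mathbf E\sum_i\min(s_i,\lambda).$$
Adding over the stages gives $I\le(5+3b+2\lambda)N+G=O(\lambda+G)$. $\square$

The next proof uses the symmetry between target and hypothesis that underlies [2, 4, 5], here for $k+1$ concepts at once. Its weights are multiplied and then mixed, as in the tracking of experts [13].

**Lemma 5** *For any guided process with finite $N$ and $I$, the learner of Figure 2 uses $O(1+N+I/\lambda)$ rounds in expectation.*

**Proof** Call a round *unsuccessful* if it is played and no answer is "yes". In such a round, say that a function $c$ *passes* if, for every $j$, it disagrees with $h_j$ on more than half of the $t$ counterexamples to $h_j$. For any fixed $c$, given the earlier queries and answers,
$$\Pr[\text{the round is unsuccessful and }c\text{ passes}]\le\frac1{k+1}.\tag{3}$$

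To see this, put $h_0=f$. Then $h_0,\dots,h_k$ are independent and identically distributed. For each pair at positive distance, draw $t$ points from $D(\cdot\mid h_i\Delta h_j)$. Say that $i$ *wins* if $h_i$ is at positive distance from all the others and $c$ agrees with $h_i$ on more than half of the points of every pair containing $i$. At most one index wins, and all are equally likely to win. The event in (3) is that $0$ wins.

*A shadow run.* We run the guided process alongside the learner, which never sees it. Let $\sigma$ be its state before an unsuccessful round, and put $c=c_\sigma$ and $\beta=\rho(f,c)$. Call the round *near* if $\rho(f,h_j)\le4\beta$ for some $j$, and *far* otherwise.

In a far round the shadow stays where it is. Here $c$ is wrong on each counterexample with probability less than $1/4$. By Hoeffding's inequality, $c$ passes with probability at least $1-ke^{-t/8}\ge1/2$.

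In a near round, let $h$ be the first $h_j$ with $d=\rho(f,h)\le4\beta$. Note that $\beta>0$. Independently convert each of the $t$ counterexamples $x$ to $h$ into a point $y$ or a blank, according to
$$\Pr[y\mid x]=\frac d{5\beta}\,\mathbf 1[y=x,\ x\notin h\Delta c]+\frac{D(y)}{5\beta}\,\mathbf 1[y\in(h\Delta c)\setminus(f\Delta h)].$$
The set $f\Delta c$ is the disjoint union of $(f\Delta h)\setminus(h\Delta c)$ and $(h\Delta c)\setminus(f\Delta h)$. So these probabilities sum to at most $4/5+1/5$, and we give the remainder to the blank. Averaged over $x$, each $y\in f\Delta c$ has probability $D(y)/(5\beta)$.

If at least $b$ of the results are not blank, the shadow takes a step of the guided process with the first $b$ of them as its batch. The number of such results is binomial with mean and median $2b$, so a step is taken with probability at least $1/2$.

Given the past, the hypotheses and the pattern of blanks, the batch has exactly the law that the guided process requires. The shadow's steps can therefore be extended to a complete run of that process. Consequently the expected number of near rounds is at most $2N$, and the expected cost of the shadow's steps is at most $I$.

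*Imitating the shadow without $f$.* A *move* is either "stay" or a record of $j$, the $t$ converted results and the resulting state. Let $P_i$ be the law of the move in round $i$, given $f$, $\sigma$ and the queries and answers of that round.

Define a law $Q_i$ that does not use $f$. With probability $1/2$ it stays. Otherwise it chooses $j$ uniformly and converts each counterexample $x$ to $h_j$ by choosing uniformly among three options: a blank, $x$ itself, and a draw from $D(\cdot\mid h_j\Delta c)$. The third option is a blank if $\rho(h_j,c)=0$. If this yields a batch, the next state is drawn from $Q$.

In a near round $\rho(h,c)\le5\beta$, so each conversion has likelihood ratio at most 3. Apart from the term $\ln(P/Q)$ of the guided step, $\ln(P_i/Q_i)$ is thus at most $\ln2+\lambda+t\ln3$ in a near round. In a far round it is $\ln2$.

We now define a probability distribution $w_i$ on sequences of $i$ moves, depending only on the queries and answers of the first $i$ rounds. Suppose that round $i$ is unsuccessful. For a sequence $\omega$ of $i-1$ moves, let $u_i(\omega)$ be 1 if the hypothesis of its final state passes, and 0 otherwise. Let $\pi_i$ be the mean of $u_i$ under $w_{i-1}$. Put
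$$w_i(\omega,a)=w_{i-1}(\omega)\,\frac{1+ku_i(\omega)}{1+k\pi_i}\,Q_i(a\mid\omega).$$
If round $i$ is successful or is not played, the only move is "stay", and we put $u_i=\pi_i=0$.

*Counting rounds.* Fix a horizon $n$. Given $f$ and all queries and answers, the shadow's first $n$ moves have law $\prod_iP_i$. Its relative entropy with respect to $w_n$ is nonnegative. Evaluating along the shadow's moves, we get
$$\mathbf E\sum_{i\le n}\ln\frac{1+ku_i}{1+k\pi_i}\le\mathbf E\sum_{i\le n}\ln\frac{P_i}{Q_i}.$$

Let $r$, $r_{\rm far}$ and $r_{\rm near}$ be the expected numbers of played, far and near rounds among the first $n$. By (3),
$$\mathbf E\sum_i\ln(1+k\pi_i)\le k\,\mathbf E\sum_i\pi_i\le r.$$
It follows that
$$\frac\lambda2\,r_{\rm far}-r\le r\ln2+(\lambda+t\ln3)\,r_{\rm near}+I.$$
We have $r_{\rm far}\ge r-1-r_{\rm near}$, $r_{\rm near}\le2N$, $t=O(\lambda)$ and $\lambda\ge8$. Hence $\lambda r/4\le\lambda/2+O(\lambda N)+I$. Letting $n$ grow proves the lemma. $\square$

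**Proof of Theorem 1(b)** Let $b\ge12$ be the largest integer with $10b2^b\le m$. If there is none, take $b=12$ and spread each round of Figure 2 over a constant number of rounds. In both cases $\ln m=O(\lambda)$. By Lemmas 3, 4 and 5, every prior of full support has a proper learner whose expected number of rounds is at most a bound $M=O(T_m+1)$ independent of the prior.

It remains to remove the prior. Consider the finite vectors $(r_f)_{f\in C}$ of expected round counts achieved by proper learners. They form a convex set, since learners can be mixed. Suppose that none has all coordinates below $M+1$. Then a separating hyperplane gives a prior under which each of these vectors has mean at least $M+1$. Mixing this prior with a little of the uniform prior contradicts the preceding paragraph.

So one proper learner uses at most $M+1$ expected rounds on every target. Markov's inequality finishes the proof. $\square$

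## 4 Lower Bounds for Parallel Learnability

A mistake tree may use different points on different branches, whereas a known distribution has to serve all branches at once. The next theorem shows how much of the depth can be retained.

**Theorem 6** *Every finite class of Littlestone dimension $L$ satisfies $T_m\ge\lfloor\frac15\sqrt{L/\ell}\rfloor$ for all $m\ge1$. Hence some stair-step distribution $D$ satisfies*
$$R_m(C,D)\ge\frac1{20}\sqrt{\frac L{\log_2(m+1)}}.$$

**Proof** The second claim follows from the first and Theorem 1(a). Put $r=\lfloor\frac15\sqrt{L/\ell}\rfloor$ and assume $r\ge1$. Take a mistake tree of depth $L$, and let $F$ contain one concept for each of its $2^L$ leaves.

Every $U\subseteq F$ with $|U|\ge2$ is split by some point into two parts of size at least $|U|/(2L)$. Indeed, descend the mistake tree, always moving to a child with at least as many leaves from $U$ as its sibling. At least $|U|/2$ of these leaves are left behind in $L$ steps. At some node, both children therefore have at least $|U|/(2L)$ of them.

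Put $n=5(m+1)^r$ and $\varepsilon=1/(8mnL)$. Using $\log_2L\le2\sqrt L$, we have
$$r\log_2(1/\varepsilon)\le8r^2\ell+r\log_2L\le\tfrac8{25}L+\tfrac25L\le L.\tag{4}$$

We build a sequence of points and an ordered $m$-tree together. A *cell* is the set of concepts in $F$ that give the current sequence a particular labeling. Each node $v$ is created from a cell and keeps the labeling that the cell has at that time. Let $w_v$ be the size of this cell. The root is created from $F$.

A node is *open* if its depth is less than $r$ and it has at most $m$ children. An open node owns some *working cells*, initially just the cell from which it was created.

While there is an open node, select one, take one of its working cells, and append a point that splits this cell as above. The new point cuts every working cell of every open node $v$ into two parts. Each part is treated as follows.

- If its size exceeds $w_v/(4m)$, it is a working cell of $v$.
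- If its size lies in $[\varepsilon w_v,\,w_v/(4m)]$, it becomes a child of $v$.
- If it is smaller, it is discarded.

Once $v$ has $m+1$ children, all its other parts are dropped.

We check that the construction can be completed. By (4), an open node has $w_v\ge\varepsilon^{r-1}2^L\ge1/\varepsilon$. Its working cells thus have at least two members and can be split. There are fewer than $4m$ of them.

The larger part of a working cell is never discarded. When that cell is the selected one, neither part is discarded, since both have size at least $w_v/(8mL)$. So the combined number of working cells and children of an open node never falls, and it rises whenever the node is selected. Each node is therefore selected at most $5m$ times. There are at most $(m+1)^r/m$ nodes of depth less than $r$, so the sequence never has more than $n$ points.

An open node consequently loses at most $4mn\varepsilon w_v\le w_v/2$ concepts by discarding, and at most $w_v/4$ to its children. It always has a working cell, and the construction ends only when no node is open.

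Siblings come from disjoint nonempty cells, so neither of their strings is a prefix of the other. The points of the sequence are distinct, since each splits a cell. Extending the sequence to an ordering of $X$ gives an ordered $m$-tree of depth $r$. $\square$

In particular, knowing the distribution does not enlarge the family of classes that can be learned exactly in polylogarithmically many rounds under every distribution.

**Corollary 7** *Let $C_n$ be finite classes. Suppose that for every family $\{D_n\}$ some learner PExact learns $C_n$ under $D_n$ with $n^{O(1)}$ processors in $(\log n)^{O(1)}$ rounds. Then $C_n$ is Exact learnable, with unrestricted computation, from $(\log n)^{O(1)}$ sequential queries.*

**Proof** Take $D_n$ from Theorem 6 with $m=2^{\lceil\log_2^2n\rceil}$, which eventually exceeds every polynomial. The theorem gives $L(C_n)=(\log n)^{O(1)}$, and $L(C_n)+1$ queries suffice [14]. $\square$

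## 5 Separation Results

We now show that Theorem 6 is tight for all values of the parameters. As in [10], we take a mistake tree and give each concept sparse random labels off its own path. The density of these labels is chosen according to $m$.

**Theorem 8** *For all $L,m\ge1$ there is a finite class $C$ of Littlestone dimension $L$ such that every distribution $D$ satisfies*
$$R_m^{\rm prop}(C,D)=O\left(1+\sqrt{\frac L{\log_2(m+1)}}\right).$$
*Every Exact learner and every distribution-free PExact learner for $C$ with $m$ processors needs $\Omega(L/\log_2(m+1))$ rounds, even with arbitrary hypotheses.*

**Proof** The last claim was derived from Lemma 2. By Theorem 1(b), it suffices to construct $C$ with $T_m=O(1+\sqrt{L/\ell})$. Put
$$a=\lceil\sqrt{L\ell}\,\rceil,\qquad p=2^{-a},\qquad K=5L2^a,\qquad q=\lceil4L/a\rceil.$$

Let $X$ be the set of binary strings of length less than $L$. For $v\in\{0,1\}^L$, let $\phi_v(x)$ be the next bit of $v$ if $x$ is a prefix of $v$, and 0 otherwise. Let $f_v$ equal $\phi_v$ on the prefixes of $v$. Its other values, which we call *free*, are independently 1 with probability $p$. The class $C=\{f_v\}$ has $2^L$ members and a mistake tree of depth $L$, so its dimension is $L$.

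With positive probability, the following both hold.

1. No $K$ concepts agree on $K$ points.
2. There are no $q$ concepts and $q$ points for which all $q^2$ values are free and equal to 1.

Indeed, $K$ concepts have at least $K(K-L)$ free values on any $K$ points. So property 1 fails with probability at most
$$2^{2KL+K}(1-p)^{K(K-L)}\le e^{-2KL}<1/2.$$
Property 2 fails with probability at most $2^{2qL-aq^2}\le1/4$. Fix a class with both properties.

Take an ordered $m$-tree of depth $r$. Put $r_0=\lceil\log_2(q(K+1))/\ell\rceil$ and $r'=r-r_0$, and assume $r'>0$. Each node of depth $r'$ is consistent with at least $(m+1)^{r_0}\ge q(K+1)$ concepts. By property 1, its points all lie in the set $Y$ of the first $\min(K,|X|)$ points of the ordering.

The set of prefixes of $v$ that lie in $Y$ is either empty or determined by its longest member. There are thus at most $K+1$ such sets, and at most $2K+1$ restrictions $\phi_v|_Y$.

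Among the concepts consistent with a node of depth $r'$, some $q$ have the same set of prefixes in $Y$. Let $f_v$ be one of them. Wherever the node differs from $\phi_v$, all these $q$ concepts have a free value 1. By property 2, there are fewer than $q$ such points. So every node of depth $r'$ differs in fewer than $q$ places from one of $2K+1$ fixed functions.

Fix one such function $\phi$, and descend the tree at random for $r'$ levels. At most one child of any node agrees with $\phi$ on all the points that it adds, because siblings conflict. Suppose that $r'\ge10q$. To end with fewer than $q$ differences, the descent must choose this child at $0.9r'$ levels or more. The probability of that is at most
$$\binom{r'}{\lfloor r'/10\rfloor}(m+1)^{-0.9r'}\le2^{0.47r'}(m+1)^{-0.9r'}\le(m+1)^{-0.4r'}.$$
These probabilities sum to at least 1 over the choices of $\phi$. Hence $r'\le2.5\log_2(2K+1)/\ell$.

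In all cases,
$$r\le r_0+10q+2.5\log_2(2K+1)/\ell.$$
Since $a\ge\sqrt L$, both $\log_2K$ and $\log_2q$ are $O(a)$. Therefore $r=O(1+a/\ell+L/a)=O(1+\sqrt{L/\ell})$. $\square$

## 6 Further Work

The results above concern rounds of queries, and the posterior in Figure 2 may be hard to sample. Two questions remain.

- Does Theorem 1(b) hold for deterministic learners for every $m$?
- Does it hold when each query is answered by the first counterexample in a fresh random ordering, drawn from an arbitrary known law? These teachers, defined in [5], include all the distributions considered here.
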